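\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathcal L}
\newcommand{\D}{\mathcal D}
\newcommand{\HH}{\mathcal H}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Semiparametric estimation of the drift\\ in the L\'evy variance-mean mixture model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a sample from $\mu\xi+L_\xi$, where $L$ is a known L\'evy process and the law of the independent time $\xi$ is unspecified. For Brownian $L$, a reflection symmetry of the density is known to give a $\sqrt n$-consistent estimator of $\mu$. We show that no symmetry is needed: L\'evy bridges yield an explicit estimating equation whose expectation has $\mu$ as its only root. For self-decomposable $L$ that is integrable or stable, the parametric rate is attainable if and only if $\mu s+L_s$ is not monotone. Under regularity conditions, bridges generate all estimating functions. This leads to a semiparametrically efficient estimator for stable variance-mean mixtures.
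\end{abstract}

\tableofcontents

\section{Introduction and set-up}

Let $L$ be a real L\'evy process with $\E e^{iuL_s}=e^{-s\psi_0(u)}$. By a L\'evy variance-mean mixture we mean the law $P_{\mu,G}$ of
\begin{equation}\label{model}
X=\mu\xi+L_\xi,\qquad \xi\sim G,
\end{equation}
where $\mu\in\R$, $G$ is a distribution on $(0,\infty)$, and $\xi$ is independent of $L$. Put $\psi_\rho(u)=\psi_0(u)-i\rho u$. Then $X$ has characteristic function $\LL_G(\psi_\mu(u))$, where $\LL_G$ is the Laplace transform of $G$. Brownian $L$ gives the normal variance-mean mixtures of Barndorff-Nielsen, Kent and S{\o}rensen \cite{BKS}. In general, \eqref{model} is the law of an increment of a L\'evy process run on an independent clock, a common model for asset returns \cite{CW}.

Our aim is to estimate $\mu$ from a sample $X_1,\dots,X_n$ when $L$ is known and $G$ is arbitrary. The normal case is well understood. Korsholm \cite{Kor} studied likelihood methods and efficiency; see also van der Vaart \cite{vdV96} for related mixtures. Belomestny and Panov \cite{BP} observed that $e^{-\mu x}$ times the density of $X$ is even. Hence
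\begin{equation}\label{bp}
\E\big[e^{-\mu X}w(X)\big]=0\quad\text{for odd compactly supported }w,
\end{equation}
and solving the empirical version of \eqref{bp} gives the rate $n^{-1/2}$, although $G$ itself can only be estimated slowly. For general $L$, Belomestny and Schoenmakers \cite{BS} estimate $G$ when the process, including its drift, is known. Unknown clocks are treated in \cite{Bel,BT} by means of multivariate observations. We are not aware of a $\sqrt n$-consistent estimator of $\mu$ in \eqref{model} for non-Gaussian $L$ and unrestricted $G$.

The symmetry behind \eqref{bp} is lost as soon as $L$ is, say, a Cauchy process. Is the parametric rate therefore a Gaussian accident? We show that it is not, and that the relevant property is that $\mu s+L_s$ can return to its starting point. There are three results.
\begin{enumerate}
\item The functions $x\,p_t(-x-\rho t)$, with $p_t$ the density of $L_t$, give a $\sqrt n$-consistent estimator whenever $\mu s+L_s$ is not monotone. Only a mild smoothness condition on $L$ is used, and nothing is assumed about $G$.
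\item Under further regularity of $\psi_\mu$, these functions span all estimating functions in a weighted $L^2$ space. Their optimal combination is efficient when $X$ has power tails.
\item For self-decomposable $L$, integrable or stable, no estimator attains the parametric rate in the monotone case.
\end{enumerate}
The probabilistic input is the classical fact that a L\'evy bridge has linear mean; see Jacod and Protter \cite{JP} and Mansuy and Yor \cite{MY}. The general programme of finding moment conditions free of a mixing law is Bonhomme's functional differencing \cite{Bon}.

Sections \ref{s2}, \ref{s3} and \ref{s4} present the three results in turn. Examples follow in Section \ref{s5}, and all proofs are in Section \ref{s6}.

\section{Estimation of $\mu$}\label{s2}

The following assumption is in force throughout.
\begin{itemize}
\item[(A)] $\psi_0$ is locally absolutely continuous, $\psi_0'(u)=O(|u|)$ as $|u|\to\infty$, and $\lambda:=\liminf_{u\to\infty}\Re\psi_0(u)/\log u\in(0,\infty]$.
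\end{itemize}
The first two conditions hold if $\E|L_1|<\infty$ or if $L$ is stable. The third holds if $L$ has a Gaussian part. It also holds if $L$ is self-decomposable and not deterministic, because the L\'evy density is then $k(x)/|x|$ with $k$ non-increasing in $|x|$ on each half-line. Note that (A) forces $\Re\psi_0(u)>0$ for $u\ne0$.

Let $\Theta$ be the set of $\rho$ for which $s\mapsto\rho s+L_s$ is not monotone. It is an open half-line if $L$ has bounded variation and jumps of one sign, and $\Theta=\R$ otherwise.

Fix $t>4/\lambda$. Then $(1+u^2)(1+|\psi_0'|)e^{-t\Re\psi_0}$ is integrable. So $L_t$ has a $C^2$ density $p_t$, and $(1+|x|)|p_t^{(j)}(x)|$ is bounded for $j\le2$. Define
\begin{equation}\label{wt}
w_t(x,\rho):=x\,p_t(-x-\rho t)=\frac{t}{2\pi i}\int_\R e^{iux}\psi_\rho'(u)e^{-t\psi_\rho(u)}\,du .
\end{equation}
The second form follows from Fourier inversion and integration by parts. The factor $p_t(-x-\rho t)$ is the density for the process with drift $\rho$ to move from $x$ to $0$ in time $t$. For $\rho=\mu$ it turns $X$ into the position of a bridge from $0$ to $0$, and such a bridge has mean zero whatever the value of $\xi$. For Brownian $L$, $w_t(x,\rho)$ is proportional to $e^{-\rho x}xe^{-x^2/2t}$, which has the form \eqref{bp}.

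The expectation $W(\rho):=\E\,w_t(X,\rho)$ can be computed at every $\rho$.

\begin{thm}\label{t1}
For all $\mu,\rho\in\R$ and all $G$,
\[
W(\rho)=(\mu-\rho)\,\kappa(\rho),\qquad
\kappa(\rho):=\int\frac{st}{s+t}\,p_{s+t}(-\mu s-\rho t)\,G(ds).
\]
The quantity $\kappa$ is jointly continuous in $(\rho,\mu,G)$, with the weak topology for $G$. It is strictly positive if $\mu,\rho\in\Theta$.
\end{thm}

Let $I\subset\Theta$ be a compact interval known to contain $\mu$. Put
\[
W_n(\rho):=\frac1n\sum_{i=1}^n w_t(X_i,\rho),
\]
and let $\mu_n$ be the smallest minimiser of $|W_n|$ on $I$. By \eqref{wt}, $W_n$ can be computed from $\psi_0$ and the empirical characteristic function.

\begin{thm}\label{t2}
There is a constant $K$, depending only on $L$, $t$ and $I$, such that for all $\mu\in I$, all $G$, $n\ge1$ and $r\ge2$,
\[
\big(\E|\mu_n-\mu|^r\big)^{1/r}\le\frac{K\sqrt r}{\sqrt n\,\min_I\kappa}.
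\]
If $\mu$ is interior to $I$, then $\sqrt n(\mu_n-\mu)$ converges in law to a centred normal variable with variance $\E[w_t(X,\mu)^2]/\kappa(\mu)^2$.
\end{thm}

The proof of the bound also works for deterministic times $\xi_1,\dots,\xi_n$, with $G$ their empirical distribution. It therefore applies, conditionally on the clock, to the increments of a time-changed L\'evy process. No stationarity or mixing of the clock is needed.

\section{Efficient estimation of $\mu$}\label{s3}

We now ask whether there are estimating functions other than \eqref{wt}. Fix $\mu$ and write $Y_s=\mu s+L_s$ and $\psi=\psi_\mu$. Let $0<a<2$, and put $m=1$ if $a\le1$ and $m=2$ otherwise. We use the following condition.
\begin{itemize}
\item[(R$_a$)]
\begin{enumerate}
\item[(i)] $\psi\in C^m(0,\infty)$, the functions $u^j\psi^{(j)}(u)/\psi(u)$, $1\le j\le m$, are bounded, and $\psi(u)=O(u^b)$ as $u\downarrow0$ for some $b\in(a/2,1]$.
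\item[(ii)] $\Re[u\psi'(u)/\psi(u)]$ has positive lower limits at $0$ and at $\infty$.
\item[(iii)] For some $B>0$, $\Re[\psi'/(B+\psi)]>0$ on $(0,\infty)$.
\end{enumerate}
\end{itemize}
The expression in (iii) has the sign of
\begin{equation}\label{sign}
B\Re\psi'+|\psi|^2\Re(\psi'/\psi).
\end{equation}
So, given (i) and (ii), condition (iii) holds for large $B$ whenever $\Re\psi'>0$ on $(0,\infty)$.

Consider the spaces
\[
\HH_a=L^2\big((1+|x|)^{1+a}dx\big),\qquad \F_a=L^2\big((1+|x|)^{-1-a}dx\big),
\]
in duality through $\int fh\,dx$. All bounded functions lie in $\F_a$. For $g\in\D:=C_c^\infty(0,\infty)$, let $q_g$ be the density of $\int g(s)P(Y_s\in\cdot)\,ds$, and put $\beta_g(x)=x\,q_g(-x)$. When $\lambda=\infty$ we have $\beta_g=\int g(t)w_t(\cdot,\mu)\,dt$.

\begin{thm}\label{t3}
Assume \textup{(R$_a$)}. Then $q_g\in\HH_a$ and $\beta_g$ is bounded for every $g\in\D$. The closure $\mathcal Q$ of $\{q_g\}$ in $\HH_a$ and the closure $\mathcal W$ of $\{\beta_g\}$ in $\F_a$ are annihilators of each other. In particular, $f\in\F_a$ satisfies $\E f(X)=0$ for all $G$ with a density in $\D$ if and only if $f\in\mathcal W$.
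\end{thm}

This suggests combining the functions $w_t$ over all $t$. Assume for the rest of the section that $\lambda=\infty$ and that $\mu$ is interior to $I$. Enumerate the positive rationals as $t_1,t_2,\dots$. Let $C_j$ bound $|\partial_\rho^kw_{t_j}|$ on $\R\times I$ for $k\le2$, and set
\[
\mathbf w(x,\rho)=\big(2^{-j}C_j^{-1}w_{t_j}(x,\rho)\big)_{j\ge1}\in\ell^2 .
\]
Let $\mathbf m_n$, $d_n$ and $\Sigma_n$ be the sample means of $\mathbf w$, $-\partial_\rho\mathbf w$ and $\mathbf w\otimes\mathbf w$ at $\rho=\mu_n$. Using ridge regularisation as in Carrasco and Florens \cite{CF}, define
\[
c_n=(\Sigma_n+n^{-1/8})^{-1}d_n,\qquad
\widetilde\mu_n=\mu_n+\frac{\langle c_n,\mathbf m_n\rangle}{\langle c_n,d_n\rangle},
\]
with $\widetilde\mu_n=\mu_n$ if $d_n=0$. No estimate of $G$ is involved.

Let $\mathcal I(s)=\int(p_s')^2/p_s$, and suppose that
\begin{equation}\label{fisher}
\int s^2\mathcal I(s)\,G(ds)<\infty .
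\end{equation}
The score for $\mu$ is then $\dot\ell(X)=-\E[\xi\,(p_\xi'/p_\xi)(L_\xi)\mid X]$. Let $\mathcal B$ be the closed span of $\{w_t(\cdot,\mu):t>0\}$ in $L^2(P_{\mu,G})$. Let $\ell^\circ$ be the projection of $\dot\ell$ onto $\mathcal B$, and put $J=\E\,\ell^\circ(X)^2$. Regularity of estimators refers to the paths $(\mu+\tau h,(1+\tau\gamma)G)$ with $\gamma$ bounded and $\int\gamma\,dG=0$.

\begin{thm}\label{t4}
Assume $\lambda=\infty$ and \eqref{fisher}, and let $p$ be the density of $X$.
\begin{enumerate}
\item[(i)] We have $J>0$. The estimator $\widetilde\mu_n$ is regular, and
\[
\sqrt n(\widetilde\mu_n-\mu)=\frac1{J\sqrt n}\sum_{i=1}^n\ell^\circ(X_i)+o_P(1).
\]
\item[(ii)] Suppose also that \textup{(R$_a$)} holds, that $G$ charges every open subinterval of $(0,\infty)$, and that $p(x)\le C(1+|x|)^{-1-a}$. Then every regular asymptotically linear estimator with influence function in $\F_a$ has asymptotic variance at least $1/J$.
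\item[(iii)] If moreover $p(x)\ge c(1+|x|)^{-1-a}$ with $c>0$, then $\ell^\circ$ is the efficient score and $\widetilde\mu_n$ is semiparametrically efficient.
\end{enumerate}
\end{thm}

For light-tailed $X$, part (ii) covers all competitors with bounded influence. We do not prove full efficiency in that case.

\section{Estimation of $\mu$ in the monotone case}\label{s4}

If $Y$ is increasing, every $\beta_g$ vanishes on $(0,\infty)$. Theorem \ref{t3} then says that no non-trivial estimating function exists, and this can be turned into a lower bound. Below, neighbourhoods refer to the weak topology for $G$.

\begin{thm}\label{t5}
Let $L$ be self-decomposable and not deterministic, and suppose that $L$ is stable or $\E|L_1|<\infty$. If $\mu\notin\Theta$, then for every $G$, every neighbourhood $U$ of $(\mu,G)$ and every $K>0$,
\[
\liminf_{n\to\infty}\ \inf_{\mu_n^*}\ \sup_{(\rho,H)\in U}P_{\rho,H}^{\otimes n}\big(\sqrt n\,|\mu_n^*-\rho|>K\big)\ge\frac12,
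\]
where the infimum is over all estimators.
\end{thm}

By Theorem \ref{t1}, the bound of Theorem \ref{t2} is locally uniform. We thus obtain a dichotomy that does not depend on $G$.

\begin{cor}
Let $L$ be as in Theorem \ref{t5}, and let $(\mu,G)$ be arbitrary. An estimator of the drift that is $\sqrt n$-consistent uniformly on some neighbourhood of $(\mu,G)$ exists if and only if $s\mapsto\mu s+L_s$ is not monotone.
\end{cor}

The exact rate in the monotone case is not determined here. The last example below shows that even identifiability can fail.

\section{Examples}\label{s5}

\paragraph{Stable variance-mean mixtures.}
Let $X=\mu\xi+\xi^{1/\alpha}\eta$, where $\eta$ is strictly stable of index $\alpha\in(0,2)$ with jumps of both signs. Here $\Theta=\R$ and $\lambda=\infty$, so Theorem \ref{t2} applies to every $(\mu,G)$. For standard Cauchy $\eta$ the estimating equation is
\[
\sum_{i=1}^n\frac{X_i}{t^2+(X_i+\rho t)^2}=0 .
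\]
For $u>0$ we have $\psi(u)=ce^{i\theta}u^\alpha-i\mu u$ with $c>0$ and $|\theta|<\pi/2$. Thus $\Re\psi'>0$, and the limits of $u\psi'/\psi$ at $0$ and $\infty$ belong to $\{\alpha,1\}$. So (R$_\alpha$) holds with $b=\min(\alpha,1)$.

The standard estimates $p_1(x)\asymp(1+|x|)^{-1-\alpha}$ and $|p_1'(x)|\le C(1+|x|)^{-2-\alpha}$ (see \cite{Zol}) give $\mathcal I(s)=s^{-2/\alpha}\mathcal I(1)<\infty$ and
\[
p_s(x-\mu s)\asymp\frac{s}{(s^{1/\alpha}+|x-\mu s|)^{1+\alpha}}\le\frac{C(s^{-1/\alpha}+s^3)}{(1+|x|)^{1+\alpha}} .
\]
Hence \emph{$\widetilde\mu_n$ is semiparametrically efficient for every $\mu$ and every $G$ of full support with $\E[\xi^{-2/\alpha}+\xi^3]<\infty$}. This includes the generalized inverse Gaussian mixing laws used in \cite{BP}.

\paragraph{Gamma noise.}
For the standard gamma process, $\lambda=1$ and $\Theta=(-\infty,0)$. If $\mu<0$, the equation
\[
\sum_{i=1}^nX_i\,e^{X_i}(-X_i-\rho t)_+^{t-1}=0,\qquad t>4,
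\]
gives the parametric rate. If $\mu\ge0$, that rate is unattainable.

\paragraph{Loss of identifiability.}
Let $\E e^{-zL_s}=e^{-s\sqrt z}$. Negative drifts are again estimable at rate $n^{-1/2}$. For $0\le\mu<\mu'$, however, $\mu z+\sqrt z=F(\mu'z+\sqrt z)$, where
\[
F(y)=\frac{\mu}{\mu'}\,y+\Big(1-\frac\mu{\mu'}\Big)\frac{\sqrt{1+4\mu'y}-1}{2\mu'}
\]
is the Laplace exponent of an inverse Gaussian subordinator with drift. So $\LL_G\circ F=\LL_{G'}$ for a distribution $G'$, and $P_{\mu,G}=P_{\mu',G'}$.

\section{Proofs}\label{s6}

We write $\widehat h(u)=\int e^{iux}h(x)\,dx$. The constants $c,C>0$ may change from line to line.

\subsection{Proof of Theorem \ref{t1}}

Since $w_t(\cdot,\rho)$ is bounded, it suffices to prove the formula for $\xi=s$. Put $\bar\rho=(s\mu+t\rho)/(s+t)$. Then
\[
s\psi_\mu+t\psi_\rho=(s+t)\psi_{\bar\rho},\qquad
\psi_\rho'=\psi_{\bar\rho}'+i\,\frac{s(\mu-\rho)}{s+t}.
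\]
By \eqref{wt} and Fubini's theorem,
\[
W(\rho)=\frac t{2\pi i}\int\psi_{\bar\rho}'\,e^{-(s+t)\psi_{\bar\rho}}du+(\mu-\rho)\frac{st}{s+t}\cdot\frac1{2\pi}\int e^{-(s+t)\psi_{\bar\rho}}du .
\]
The first integral is zero, since its integrand has a primitive vanishing at $\pm\infty$. By Fourier inversion, the last factor equals $p_{s+t}(-\mu s-\rho t)$. The function $p_{s+t}(x)=\E\,p_t(x-L_s)$ is bounded and jointly continuous in $(s,x)$, which gives the continuity of $\kappa$.

Let $\mu,\rho\in\Theta$. Then $\bar\rho\in\Theta$, so $Z_s=\bar\rho s+L_s$ is not monotone. By (A), $Z$ has a Gaussian part or an infinite L\'evy measure. For such a process, \cite[Theorem 24.10]{Sato} states that the support of $Z_s$ is $\R$, unless $Z$ has bounded variation and jumps of one sign. In that case it is the half-line that starts at $s$ times the drift and points in the direction of the jumps. Either way, the supports of $Z_s$ and $Z_t$ contain a neighbourhood of $0$.

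Let $q$ be the continuous density of $Z_t$. The open set $\{x:q(-x)>0\}$ has $0$ in its closure, so it meets the support of $Z_s$. Therefore $p_{s+t}(-\mu s-\rho t)=\E\,q(-Z_s)>0$. \qed

\subsection{Proof of Theorem \ref{t2}}

Let $\Delta_n=\sup_I|W_n-W|$. Since $|W_n(\mu_n)|\le|W_n(\mu)|\le\Delta_n$, Theorem \ref{t1} gives
\[
|\mu_n-\mu|\min_I\kappa\le|W(\mu_n)|\le2\Delta_n .
\]
Moreover,
\[
\Delta_n\le|W_n(\mu)-W(\mu)|+\int_I|W_n'(\rho)-W'(\rho)|\,d\rho .
\]
The functions $w_t$ and $\partial_\rho w_t$ are bounded on $\R\times I$. By Hoeffding's inequality, each centred average on the right has $L^r$ norm at most $C\sqrt{r/n}$. Minkowski's inequality yields the bound.

If $\mu$ is interior, $W$ has opposite signs at the endpoints of $I$. So $W_n(\mu_n)=0$ with probability tending to one. On that event, $W_n(\mu)=-W_n'(\rho_n)(\mu_n-\mu)$ for some $\rho_n$ between $\mu_n$ and $\mu$. As $\partial_\rho^2w_t$ is bounded, $W_n'(\rho_n)\to W'(\mu)=-\kappa(\mu)$ in probability. The central limit theorem for $W_n(\mu)$ finishes the proof. \qed

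\subsection{Proof of Theorem \ref{t3}}

Functions may be complex-valued; the real case follows by taking real parts. Put $\sigma=(1+a)/2$, so that $1/2<\sigma<3/2$ and $\sigma\le m$. The Fourier transform is an isomorphism of $\HH_a$ onto the Sobolev space $H^\sigma(\R)$.

The main task is to approximate a function orthogonal to all $\beta_g$ by analytic functions of $\psi$. We convolve with an entire kernel along one branch of the curve $\psi(\R)$, and orthogonality shows that the other branch gives the same result. The device is in the spirit of the Baouendi--Treves approximation \cite{BaT}. For a related problem on generators of $L^1(0,\infty)$, see \cite{NSS}.

\medskip\noindent\textbf{1.} \emph{Preliminary estimates.}
Let $\mathcal S_+$ be the space of Schwartz functions vanishing on $(-\infty,0]$; it contains $\D$ as a dense subspace. For $g\in\mathcal S_+$ and any $j,k$, the function $(1+|z|)^k|\LL_g^{(j)}(z)|$ is bounded on $\{\Re z\ge0\}$ by a Schwartz seminorm of $g$. By (R$_a$)(ii), $|\psi(u)|\ge c|u|^c$ for large $|u|$. Together with (R$_a$)(i), this shows that $F(u)=\LL_g(\psi(u))-\LL_g(0)e^{-u^2}$ satisfies
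\begin{equation}\label{symbol}
|u^jF^{(j)}(u)|\le C(g)\min(|u|^b,|u|^{-1}),\qquad 0\le j\le m,
\end{equation}
with $C(g)$ a Schwartz seminorm.

Split $F$ by a smooth dyadic partition of unity. By interpolation between $L^2$ and $H^m$, the piece supported in $|u|\asymp2^k$ has $H^\sigma$ norm at most a multiple of $C(g)2^{k(b-a/2)}$ for $k\le0$, and of $C(g)2^{-k/2}$ for $k>0$. These bounds are summable. Hence $g\mapsto\LL_g\circ\psi$ is continuous from $\mathcal S_+$ to $H^\sigma$. In particular,
\begin{equation}\label{inQ}
\LL_g\circ\psi\in\widehat{\mathcal Q}\qquad\text{for all }g\in\mathcal S_+ .
\end{equation}
The bound $|\psi'|\le C|\psi|/|u|$ shows likewise that $g\mapsto(\LL_g\circ\psi)\psi'$ is continuous from $\mathcal S_+$ to $L^1(\R)$.

Write $sg$ for the function $s\mapsto sg(s)$. As in \eqref{wt}, $\beta_g$ is bounded and
\begin{equation}\label{pair}
\int h\beta_g\,dx=\frac1{2\pi i}\int\widehat h\,\LL_{sg}(\psi)\,\psi'\,du,\qquad h\in L^1,\ g\in\D .
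\end{equation}
Take $h=q_{g_1}$. Then $\LL_{g_1}\LL_{sg}=-\LL_{g_2}'$ with $g_2=(g_1*sg)/s\in\D$, so the integral vanishes. Thus $\mathcal Q\subset\mathcal W^\perp$.

By the Hahn--Banach theorem, it remains to prove $\mathcal W^\perp\subset\mathcal Q$. Let $h\in\mathcal W^\perp$. After subtracting some $q_g$, we may assume $\widehat h(0)=0$. Since $g\mapsto sg$ is a bijection of $\D$, \eqref{pair} and continuity give
\begin{equation}\label{orth}
\int_\R\widehat h(u)\,\LL_g(\psi(u))\,\psi'(u)\,du=0\qquad\text{for all }g\in\mathcal S_+ .
\end{equation}

Let $\mathcal O$ be the class of analytic functions on $\C\setminus(-\infty,0]$ that are $O(\min(|z|,|z|^{-1})^k)$ on $\{|\arg z|\le3\pi/4\}$ for every $k$. By Cauchy's estimates, their derivatives obey the same bounds on $\{\Re z\ge0\}$. By the Paley--Wiener theorem, each element of $\mathcal O$ therefore equals $\LL_g$ for some $g\in\mathcal S_+$.

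\medskip\noindent\textbf{2.} \emph{A change of variable and a kernel.}
For $M>0$ put
\[
\Phi(z)=\log z+M\log(B+z),\qquad \Psi(r)=\Phi(\psi(e^r)),\quad r\in\R .
\]
With $u=e^r$ we have $\Psi'=u\psi'/\psi+Mu\psi'/(B+\psi)$. As $|B+\psi|\ge|\psi|$, the derivatives of $\Psi$ of orders $1,\dots,m$ are bounded. By (ii) and (iii), we can choose $M$ so large that $\Re\Psi'\ge c>0$ on $\R$. Consequently $|\Psi(r)-\Psi(r')|\ge c|r-r'|$, and all differences $\Psi(r)-\Psi(r')$ lie in a double sector
\[
S=\{\pm ye^{i\theta}:y\ge0,\ |\theta|\le\theta_0\},\qquad 0<\theta_0<\pi/2 .
\]

Choose $\nu>1$ with $\nu\theta_0<\pi/2$, and define the entire function
\[
\varphi(\zeta)=c_\nu\int_0^\infty\exp\big(-y\zeta^2-y^\nu-y^{-\nu}\big)\,dy,
\]
with $c_\nu$ chosen so that $\int_\R\varphi=1$. For $\zeta=\pm|\zeta|e^{i\theta}\in S$, rotate the path of integration to $e^{-i\theta}\R_+$. Since $y|\zeta|^2+y^{-\nu}\ge|\zeta|^{2\nu/(\nu+1)}$, this gives
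\begin{equation}\label{kernel}
|\varphi(\zeta)|\le C\exp\big(-c|\zeta|^{2\nu/(\nu+1)}\big),\qquad\zeta\in S .
\end{equation}
So $\varphi$ decays faster than any exponential on $S$, and hence on every horizontal strip. Put $\varphi_\eps(\zeta)=\eps^{-1}\varphi(\zeta/\eps)$ for $0<\eps\le1$.

\medskip\noindent\textbf{3.} \emph{An approximate identity.}
Let $\X^\tau$ be the subspace of $H^\tau(\R)$ of functions vanishing on $(-\infty,0)$. We use three standard facts \cite[Chapter 1, Section 11]{LM}:
\begin{itemize}
\item $C_c^\infty(0,\infty)$ is dense in $\X^\tau$ for $\tau\in\{0,\sigma,m\}$;
\item $\X^\sigma$ is the interpolation space $[\X^0,\X^m]_{\sigma/m}$;
\item if $F\in H^\sigma(\R)$ and $F(0)=0$, then $F1_{(0,\infty)}\in\X^\sigma$.
\end{itemize}
We regard elements of $\X^\tau$ as functions of $r=\log u$, and put $\partial=(1/\Psi')\,d/dr$. Then $\X^0=L^2(e^rdr)$. By Hardy's inequality and the bounds on $\Psi$, the space $\X^m$ consists of the functions for which
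\begin{equation}\label{norm}
\|F\|_{L^2(e^rdr)}+\sum_{j=0}^m\|\partial^jF\|_{L^2(e^{(1-2m)r}dr)}
\end{equation}
is finite, and \eqref{norm} is an equivalent norm. Define
\[
T_\eps F(r)=\int_\R F(r')\,\varphi_\eps\big(\Psi(r)-\Psi(r')\big)\Psi'(r')\,dr' .
\]
By Cauchy's theorem, $T_\eps1=1$. By \eqref{kernel}, the kernel is bounded by $C\eps^{-1}e^{-2|r-r'|/\eps}$. Minkowski's inequality and the continuity of translations now show that, on $L^2(e^{\gamma r}dr)$ with $|\gamma|\le3$, the operators $T_\eps$ are uniformly bounded and converge strongly to the identity as $\eps\to0$.

Integration by parts gives $\partial T_\eps F=T_\eps\partial F$ for $F\in C_c^1(\R)$. By \eqref{norm} and density, uniform boundedness and strong convergence hold on $\X^m$. By interpolation and density they hold on $\X^\sigma$. The same is true for the operator $\overline T_\eps$ defined with $\overline\Psi$ in place of $\Psi$.

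We also need the cut-off $e_\delta(z)=\exp(-\delta(z^{1/2}+z^{-1/2}))$, $\delta>0$, which belongs to $\mathcal O$. It is bounded by $1$ on the slit plane, so $z^je_\delta^{(j)}(z)$ is bounded on $\{\Re z\ge0\}$ uniformly in $\delta$. By (i), the $r$-derivatives of $e_\delta(\psi(\pm e^r))$ up to order $m$ are uniformly bounded. As $\delta\to0$ they converge pointwise to those of the constant $1$. Multiplication by $e_\delta(\psi(\pm e^r))$ therefore converges strongly to the identity on $\X^0$ and $\X^m$, and hence on $\X^\sigma$.

\medskip\noindent\textbf{4.} \emph{Conclusion.}
The functions $h_\pm(r)=\widehat h(\pm e^r)$ are bounded and belong to $\X^\sigma$. On the slit plane, $\Im\Phi$ is bounded. On $\{|\arg z|\le3\pi/4\}$ we have $\Re\Phi(z)=\log|z|+M\log(1+|z|)+O(1)$. So for each fixed $z$ in the slit plane, the function
\[
z'\mapsto\varphi_\eps\big(\Phi(z)-\Phi(z')\big)\Phi'(z')
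\]
belongs to $\mathcal O$. Insert it into \eqref{orth}, split the integral at $u=0$, and use $\psi(-u)=\overline{\psi(u)}$. We obtain
\[
F_\eps(z):=\int h_+(r)\,\varphi_\eps\big(\Phi(z)-\Psi(r)\big)\Psi'(r)\,dr
=\int h_-(r)\,\varphi_\eps\big(\Phi(z)-\overline{\Psi(r)}\big)\overline{\Psi'(r)}\,dr .
\]
The function $F_\eps$ is analytic and bounded on the slit plane, and the two representations give
\[
F_\eps(\psi(e^r))=T_\eps h_+(r),\qquad F_\eps(\psi(-e^r))=\overline T_\eps h_-(r).
\]
Now $e_\delta F_\eps\in\mathcal O$, so $(e_\delta F_\eps)\circ\psi\in\widehat{\mathcal Q}$ by \eqref{inQ}. Let $\delta\to0$ and then $\eps\to0$. By Step 3, applied on each half-line, these functions converge to $\widehat h$ in $H^\sigma(\R)$. Hence $h\in\mathcal Q$. \qed

\subsection{Proof of Theorem \ref{t4}}

\noindent\textbf{1.}
By \eqref{fisher} and dominated convergence, the law of the pair $(\xi,X)$ is differentiable in quadratic mean along the stated paths. This property passes to the law of $X$, with scores replaced by their conditional expectations \cite[Section 25.5.2]{vdV98}. The scores of $X$ are therefore $h\dot\ell+\E[\gamma(\xi)\mid X]$. A centred $f\in L^2(P_{\mu,G})$ is orthogonal to all nuisance scores if and only if $\E[f(X)\mid\xi]=0$. By Theorem \ref{t1}, this holds for every $f\in\mathcal B$.

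Differentiate $\int w_t(x,\mu)P_{\rho,G}(dx)$ at $\rho=\mu$ and use Theorem \ref{t1}. This gives
\begin{equation}\label{slope}
\E[w_t(X,\mu)\dot\ell(X)]=\kappa(\mu)=-\E[\partial_\rho w_t(X,\mu)].
\end{equation}
Since $\kappa(\mu)>0$, we have $J>0$. By \eqref{wt}, the map $t\mapsto w_t(\cdot,\mu)$ is continuous in the supremum norm. So rational $t$ suffice to span $\mathcal B$, and $\beta_g\in\mathcal B$ for all $g\in\D$.

\medskip\noindent\textbf{2.}
Define $R:\ell^2\to L^2(P_{\mu,G})$ by $Rc=\langle c,\mathbf w(\cdot,\mu)\rangle$. The closure of its range is $\mathcal B$. The population versions of $\Sigma_n$ and $d_n$ at $\mu$ are $\Sigma=R^*R$ and, by \eqref{slope}, $d=R^*\dot\ell$. Put $c_n^\circ=(\Sigma+n^{-1/8})^{-1}d$. By the spectral theorem,
\[
Rc_n^\circ=RR^*(RR^*+n^{-1/8})^{-1}\dot\ell\to\ell^\circ\quad\text{in }L^2(P_{\mu,G}),\qquad \langle c_n^\circ,d\rangle\to J .
\]
The map $\mathbf w$ and its first two $\rho$-derivatives are bounded in $\ell^2$, and $\mu_n-\mu=O_P(n^{-1/2})$. Hence $\|d_n-d\|+\|\Sigma_n-\Sigma\|=O_P(n^{-1/2})$. The resolvent identity gives $\|c_n-c_n^\circ\|=O_P(n^{-1/4})$, and also $\|c_n\|+\|c_n^\circ\|=O(n^{1/8})$. Thus $\langle c_n,d_n\rangle\to J$ in probability.

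Let $\overline{\mathbf w}_n$ be the sample mean of $\mathbf w(X_i,\mu)$; it has norm $O_P(n^{-1/2})$. Taylor's formula gives $\mathbf m_n=\overline{\mathbf w}_n+(\mu-\mu_n)d_n+O_P(n^{-1})$. Therefore
\[
\sqrt n(\widetilde\mu_n-\mu)=\frac{\sqrt n\,\langle c_n^\circ,\overline{\mathbf w}_n\rangle+o_P(1)}{J+o_P(1)} .
\]
Since $Rc_n^\circ-\ell^\circ$ is centred and tends to $0$ in $L^2$, the expansion in (i) follows.

By Le Cam's third lemma, an asymptotically linear estimator with influence function $f$ is regular if and only if $\E[f\dot\ell]=1$ and $f$ is orthogonal to the nuisance scores. Both conditions hold for $f=\ell^\circ/J$.

\medskip\noindent\textbf{3.}
Under the assumptions of (ii), let $f\in\F_a$ satisfy $\E[f(X)\mid\xi]=0$. Since $\lambda=\infty$, the functions $e^{-s\psi}-e^{-u^2}$ and their $s$-derivatives satisfy \eqref{symbol}, locally uniformly in $s>0$. So $s\mapsto p_s(\cdot-\mu s)$ is continuous into $\HH_a$.

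It follows that $\E f(Y_s)=0$ for all $s>0$, and hence $\int fq_g=0$ for all $g\in\D$. By Theorem \ref{t3}, $f$ is a limit in $\F_a$ of functions $\beta_g$. The upper bound on $p$ makes this a limit in $L^2(P_{\mu,G})$, so $f\in\mathcal B$. If $f$ is the influence function of a regular estimator, then
\[
1=\E[f\dot\ell]=\E[f\ell^\circ]\le(J\,\E f^2)^{1/2},
\]
which proves (ii).

In case (iii), $L^2(P_{\mu,G})=\F_a$. Hence $\mathcal B$ is the whole orthogonal complement of the nuisance scores among centred functions, and $\ell^\circ$ is the efficient score. \qed

\subsection{Proof of Theorem \ref{t5}}

After a change of sign and a shift of $\mu$, we may assume that $\mu\ge0$ and that $L$ is a driftless subordinator. Its L\'evy density is $k(x)/x$ with $k$ non-increasing. The interior of $U$ contains a point with positive drift and with mixing density
\[
g_0(s)=(1-\eps)g(s)+\eps(1+s)^{-2},
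\]
where $g\in\D$ is a probability density and $0<\eps<1$. So we may assume that $\mu>0$ and that $G$ has density $g_0$. Put $a=1$ in the integrable case, and $a=\alpha\in(0,1)$ in the $\alpha$-stable case. Let $f_\rho$ be the density of $P_{\rho,G}$.

\medskip\noindent\textbf{1.} \emph{Condition \textup{(R$_a$)} holds.}
Since $k(x)/x$ is non-increasing,
\begin{equation}\label{im}
-\Im\psi_\rho(u)=\rho u+\int_0^\infty\sin(ux)\frac{k(x)}x\,dx\ge\rho u,\qquad u>0 .
\end{equation}
In the stable case, (R$_\alpha$) is checked as in Section \ref{s5}. In the integrable case, $\psi'(u)=-i\mu-i\widehat k(u)$ is continuous, is non-zero at $0$, and tends to $-i\mu$ at infinity. Hence $u\psi'/\psi\to1$ at both ends, which gives (i) and (ii) with $b=1$.

Write $k(x)=N((x,\infty))$ for a measure $N$. Then $\psi'(u)=-i\mu+u^{-1}\int(1-e^{iuy})N(dy)$, so $\Re\psi'\ge0$. If $\Re\psi'(u)=0$, then $e^{iuy}=1$ for $N$-almost every $y$. In that case $\psi'(u)=-i\mu$, and $|\psi|^2\Re(\psi'/\psi)=-\mu\Im\psi>0$ at $u$ by \eqref{im}. By (ii) and compactness, \eqref{sign} is positive on $(0,\infty)$ for large $B$.

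\medskip\noindent\textbf{2.} \emph{We have $f_\mu(x)\ge c(1+x)^{-1-a}$ for almost every $x>0$.}
The potential measure $V=\int_0^\infty P(Y_s\in\cdot)\,ds$ of a subordinator with positive drift has a density $v$ that is continuous and positive on $[0,\infty)$ \cite[Theorem III.5]{Ber}. Since $Y_s\ge\mu s$,
\[
f_\mu(x)\ge\eps(1+x/\mu)^{-2}v(x).
\]
This proves the claim on bounded intervals. In the stable case, for large $x$,
\[
f_\mu(x)\ge c\int_1^2p_s(x-\mu s)\,ds\ge cx^{-1-\alpha}.
\]

In the integrable case, let $V_1=\int_0^\infty e^{-s}P(Y_s\in\cdot)\,ds$. Then $V_1(dx)\ge e^{-x/\mu}v(x)\,dx$ and $V=\sum_{j\ge1}V_1^{*j}\ge V_1*V$. So $v(x)\ge c\,V([x-1,x])$ for almost every $x\ge1$. By Blackwell's renewal theorem, $V([x-1,x])\to1/\E Y_1$. Hence $\inf v>0$, and the claim follows.

\medskip\noindent\textbf{3.} \emph{Differentiability in the drift.}
The Laplace transform of $(1+s)^{-2}$ is $\int_0^\infty ye^{-y}(y+z)^{-1}dy$, and $|y+z|\ge\max(y,|z|)$ for $\Re z\ge0$. Therefore
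\[
|\LL_G'(z)|+|z\LL_G''(z)|\le C\min(|z|^{-1/4},|z|^{-2}).
\]
For $\rho\in[\mu,2\mu]$, Step 1 gives $|\psi_\rho(u)|\ge\mu|u|$ and $|u\psi_\rho'(u)|\le C|\psi_\rho(u)|$. Put $D_\rho(u)=\partial_\rho\widehat f_\rho(u)=-iu\LL_G'(\psi_\rho(u))$. This function is continuous, vanishes at $0$, and satisfies
\[
|D_\rho(u)|+|D_\rho'(u)|\le C\min(|u|^{-1/4},|u|^{-1}).
\]
By dominated convergence, $\rho\mapsto D_\rho$ is continuous into $H^1(\R)$. Since $a\le1$, there is $\dot f\in\HH_a$, with Fourier transform $D_\mu$, such that
\[
\|f_{\mu+\delta}-f_\mu-\delta\dot f\|_{\HH_a}=o(\delta),\qquad\delta\downarrow0 .
\]
This function is real, vanishes on $(-\infty,0)$, and has integral zero.

\medskip\noindent\textbf{4.} \emph{Two hypotheses.}
Every $\beta_g$ vanishes on $(0,\infty)$, so $\dot f\in\mathcal W^\perp=\mathcal Q$ by Theorem \ref{t3}. Given $\eta>0$, choose a real $g_1\in\D$ with $\|\dot f-q_{g_1}\|_{\HH_a}\le\eta$. The functional $\int g_1=\int q_{g_1}$ is continuous on $\HH_a$ and vanishes at $\dot f$, so we can also arrange that $\int g_1=0$.

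Put $\delta=3K/\sqrt n$ and $g_n=g_0+\delta g_1$. For large $n$, $g_n$ is the density of a distribution $G_n$, we have $g_n\ge g_0/2$, and both $(\mu+\delta,G)$ and $(\mu,G_n)$ belong to $U$. By Steps 2 and 3,
\[
\chi^2\big(P_{\mu+\delta,G}\,\|\,P_{\mu,G_n}\big)\le C\|f_{\mu+\delta}-f_\mu-\delta q_{g_1}\|_{\HH_a}^2\le\frac{9CK^2(\eta+o(1))^2}{n},
\]
with $C$ independent of $\eta$. The total variation distance $\epsilon_n$ between the two $n$-fold products thus satisfies
\[
\limsup_n\epsilon_n\le\big(e^{9CK^2\eta^2}-1\big)^{1/2}.
\]
The events $\{\sqrt n|\mu_n^*-\mu|\le K\}$ and $\{\sqrt n|\mu_n^*-\mu-\delta|\le K\}$ are disjoint. So one of the two error probabilities is at least $(1-\epsilon_n)/2$. Letting $\eta\downarrow0$ proves the theorem. \qed

\end{document}
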